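\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\AMSE}{\operatorname{AMSE}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\aA}{\alpha_{\mathrm{Ai}}}
\newcommand{\lb}{\bar\lambda}

\title{\textbf{Limits of Penalty Selection for Cox Regression\\ with an Auxiliary Outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary outcome can sharpen the estimate of a Cox regression coefficient when the covariate effects of the two outcomes are tied by a quadratic penalty. We determine how well this penalty can be chosen from the data. We consider a scalar target, a correctly specified sieve of dimension $K$, and independent Gaussian auxiliary errors, under boundedness and nonsingularity conditions. For fixed $K$, we compare arbitrary estimators with the oracle that minimizes local mean squared error over an interval of penalties. Unless the design satisfies an eigenvector condition, ignoring the auxiliary outcome is minimax for regret. For local differences of norm at most $r$, the largest possible reduction in maximal regret is then asymptotic to an explicit multiple of $r^{-2/3}$. When $K\to\infty$, $K^3/n\to0$, and the gain from pooling does not vanish, we study all rules based on the distance between the two fitted covariate functions. Any such rule that keeps a fixed fraction of the gain has worst-case mean squared error of order at least $\sqrt K/n$. We construct a rule of this order under truncated loss. Its constant is optimal under the eigenvector condition and within an explicit factor of optimal otherwise.
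\end{abstract}

\noindent\textbf{Keywords:} auxiliary outcome; information borrowing; minimax regret; penalty selection; sieve estimation.

\section{Introduction}

Clinical trials with a survival endpoint usually record other responses as well, and these may depend on baseline prognosis in much the same way. \citet{wang2026} exploit this by fitting a Cox model and a partially linear model together, with a penalty on the difference between the two covariate functions. Under their conditions, a fixed penalty cannot increase the asymptotic variance when the functions agree, but it generally causes bias when they differ. They choose the penalty from the distance between two separate fits and prove pointwise guarantees for this rule. They also propose the penalty minimizing local mean squared error as a benchmark. How closely can the benchmark be approached, and can a better function of the distance give a uniform guarantee?

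Related questions have a long history. \citet{bickel1984} studied estimators that do well on a submodel and have bounded risk elsewhere, and \citet{leeb2008} showed that consistent selection of a submodel makes the scaled maximal risk diverge. For a scalar bias, \citet{armstrong2024} construct estimators that track an oracle with a known bias bound more closely than the unrestricted estimator does. \citet{chen2025} and \citet{meng2026} give lower bounds for borrowing from possibly biased sources. For the loss of a whole vector, the best ridge penalty can be mimicked \citep{kneip1994}. For a single target, \citet{claeskens2003} and \citet{hellton2018} minimize an estimate of its mean squared error, and \citet{golubev2004} study oracle inequalities for linear functionals. To our knowledge, these works give neither the minimax regret against the target-specific penalty nor the optimal risk among distance-based rules, even in a Gaussian linear model.

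We study both problems in the Cox model, under the assumptions of Section~\ref{sec:model}. At a fixed sieve dimension $K$, separate estimation is exactly minimax for regret against the benchmark over an interval of penalties, unless a certain covariance vector is an eigenvector. For bounded differences we obtain the next term, including its constant. For $K\to\infty$ with $K^3=o(n)$, no distance-based rule that keeps a fixed share of a nonvanishing gain is uniformly root-$n$ consistent. This holds however small the share, so it is not a consequence of consistent selection. The best attainable rate is $K^{1/4}/\sqrt n$. A rule that looks directly at the target avoids this loss.

Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} verifies their conditions in two randomized trials. The appendix contains the proofs.

\section{Model and estimation}
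\label{sec:model}

\subsection{Outcome models}

We observe $n$ independent copies of $(Y,\widetilde T,\Delta,Z,X)$, where $\widetilde T=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$, and $Z\in\R^p$ with $p$ fixed. Let $b_K(X)\in\R^K$ be a basis with mean zero and identity covariance, and put $W=(Z^\top,b_K(X)^\top)^\top$. The event time follows the model of \citet{cox1972} and the auxiliary outcome a linear model:
\[
\lambda(t\mid Z,X)=\lambda_0(t)\exp(W^\top\gamma_0),
\qquad
Y=Z^\top\alpha_0+b_K(X)^\top\theta_{Y0}+\varepsilon,
\]
where $\gamma_0=(\beta_0^\top,\theta_{T0}^\top)^\top$. We write
\[
\theta_{Y0}=\theta_{T0}+n^{-1/2}h,\qquad h\in\R^K,
\]
so that $h=0$ means equal covariate effects. The target is $\psi=a^\top\beta_0=\bar a^\top\gamma_0$, where $a\ne0$ is fixed and $\bar a=(a^\top,0)^\top$.

Let $N(t)$ and $R(t)$ be the counting and at-risk processes, $\Lambda_0$ the cumulative baseline hazard, and $M(t)$ the event martingale. Define
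\[
s^{(j)}(t)=\E\{R(t)e^{W^\top\gamma_0}W^{\otimes j}\},\qquad
\bar W=s^{(1)}/s^{(0)},\qquad
s_S=\int_0^\tau\{W-\bar W(t)\}\,dM(t).
\]
The Cox information is $\mathcal I_T=\E(s_Ss_S^\top)$. The dimension $K$ and the law of the data may depend on $n$.

\begin{assumption}[Survival model]
\label{ass:surv}
Censoring satisfies $T\perp C\mid(Z,X)$ and $C\le\tau$. For a constant $B$ not depending on $n$,
\[
\norm Z\le B,\quad \norm{b_K(X)}^2\le BK,\quad |W^\top\gamma_0|\le B,\quad \Lambda_0(\tau)\le B,
\]
and $\Pp(\widetilde T\ge\tau)\ge1/B$ and $\mathcal I_T\succeq I/B$.
\end{assumption}

\begin{assumption}[Auxiliary error]
\label{ass:aux}
The error $\varepsilon$ is $N(0,\sigma_Y^2)$ and independent of $(T,C,Z,X)$, with $\sigma_Y^2>0$ fixed and known.
\end{assumption}

\begin{assumption}[Sieve dimension]
\label{ass:dim}
$K^3/n\to0$.
\end{assumption}

These conditions imply the information identities and score orthogonality used by \citet{wang2026}. The lower bounds therefore arise in a setting favorable to borrowing.

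\subsection{Penalized estimation}

Let $L_{T,n}$ be the negative log partial likelihood divided by $n$, let $\Pn$ denote the empirical mean, and put $G_n=\Pn(b_Kb_K^\top)$. The penalized estimator minimizes
\[
L_{T,n}(\gamma)+\frac{1}{2\sigma_Y^2}\Pn(Y-Z^\top\alpha-b_K^\top\theta_Y)^2
+\frac\lambda2(\theta_Y-\theta_T)^\top G_n(\theta_Y-\theta_T).
\]
We denote its survival component by $\widehat\gamma_\lambda$ and put $\widehat\psi_\lambda=\bar a^\top\widehat\gamma_\lambda$. The value $\lambda=0$ gives separate estimation, and $\lambda=\infty$ imposes $\theta_Y=\theta_T$. All estimates are set to zero if the separate fits do not exist uniquely. The separate fits give
\[
U_n=\sqrt n(\widehat\theta_Y^{\rm sep}-\widehat\theta_T^{\rm sep}),
\qquad
\widehat D_n^2=n^{-1}U_n^\top G_nU_n .
\]
Thus $\widehat D_n$ is the empirical distance between the two fitted functions.

\section{Asymptotic properties}
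\label{sec:theory}

\subsection{Expansion of the penalty path}

Let $J$ be the matrix with $J\gamma=\theta_T$, and define
\[
\Gamma=\mathcal I_T^{-1},\qquad
E^{-1}=\sigma_Y^2J\{\E(WW^\top)\}^{-1}J^\top,\qquad
\Sigma=J\Gamma J^\top+E^{-1},\qquad c=J\Gamma\bar a .
\]
We have $\mathcal I_T\preceq\E(WW^\top)\preceq2(B^2+1)I$. The eigenvalues of $\Gamma$, $E$, and $\Sigma$ therefore lie in a fixed compact subset of $(0,\infty)$. Put
\[
\Omega_\lambda=(\Sigma+\lambda^{-1}I)^{-1},\qquad \Omega_0=0,\qquad m_\lambda=\Omega_\lambda c .
\]
For independent $\zeta\sim N(0,\Gamma)$ and $\zeta'\sim N(0,E^{-1})$, let
\[
U=h-J\zeta+\zeta'\sim N(h,\Sigma),\qquad e_\lambda=\bar a^\top\zeta+m_\lambda^\top U .
\]

\begin{theorem}
\label{thm:path}
Suppose Assumptions~\ref{ass:surv}--\ref{ass:dim} hold and $\norm h=O(\sqrt K)$. The data and $(\zeta,U)$ can be defined on one probability space so that $\norm{U_n-U}=o_p(1)$,
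\[
\sup_{0\le\lambda\le\infty}
\norm{\sqrt n(\widehat\gamma_\lambda-\gamma_0)-\zeta-\Gamma J^\top\Omega_\lambda U}=o_p(1),
\qquad
\Pp(n\widehat D_n^2=\norm U^2)\to1 .
\]
In particular, $\sqrt n(\widehat\psi_\lambda-\psi)=e_\lambda+o_p(1)$ uniformly in $\lambda$.
\end{theorem}

The exact agreement of the distances allows us to treat discontinuous selection rules that change with $n$.

The mean of $e_\lambda$ is $m_\lambda^\top h$. Denote its variance by $V_\lambda$. For fixed $K$, these are the local bias and variance of the target in \citet{wang2026}. Let $\mu_k$ be the eigenvalues of $\Sigma$ and $c_k$ the coordinates of $c$ in an orthonormal eigenbasis. Since $\Cov(U,e_0)=-c$, the variable $e_\infty$ is independent of $U$, and
\begin{equation}
V_\lambda-V_\infty=(m_\lambda-m_\infty)^\top\Sigma(m_\lambda-m_\infty)
=\sum_{k=1}^K\frac{c_k^2}{\mu_k(1+\lambda\mu_k)^2}.
\label{eq:V}
\end{equation}
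Hence $V_\lambda$ is convex and nonincreasing. The full gain from pooling is
\[
\mathcal G=V_0-V_\infty=c^\top\Sigma^{-1}c .
\]

\subsection{Regret relative to the oracle penalty}
\label{sec:oracle}

In this subsection $K$ and the reference survival law are fixed, and $c\ne0$. For $0<\lb<\infty$, the risk of the benchmark is
\[
\AMSE(h)=\min_{0\le\lambda\le\lb}\{V_\lambda+(m_\lambda^\top h)^2\}.
\]
To compare arbitrary estimators, the target must be allowed to vary. For $u\in\R^{p+K}$, let $\Pp_{n,u,h}$ be the law with hazard
\[
\lambda_0(t)\exp\bigl[W^\top\gamma_0+n^{-1/2}u^\top\{W-\bar W(t)\}\bigr].
\]
This is a Cox model with coefficient $\gamma=\gamma_0+n^{-1/2}u$. Under it, $\psi=\bar a^\top\gamma$ and $\theta_Y=J\gamma+n^{-1/2}h$, with all other components unchanged. For $0<r\le\infty$, define the minimax regret
\[
\mathcal R(r)=\inf_{(\widetilde\psi_n)}\lim_{L\to\infty}\limsup_{n\to\infty}
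\sup_{\norm u\le L,\ \norm h\le r}
\Bigl[\E_{n,u,h}\min\{n(\widetilde\psi_n-\psi)^2,L\}-\AMSE(h)\Bigr].
\]
The infimum is over all estimator sequences, which may depend on the reference law. The maximal regret of separate estimation is $V_0-V_{\lb}$.

Let a dot denote the derivative in $\lambda$ at $\lb$, and write $m=m_{\lb}$. Define
\[
\rho=c^\top m>0,\qquad \nu=-\dot V>0,\qquad d=\min_{x\in\R}\norm{\dot m-xm}.
\]
Since $\dot m=(I+\lb\Sigma)^{-2}c$, we have $d=0$ exactly when $c$ is an eigenvector of $\Sigma$. Let $-\aA=-2.338\ldots$ be the largest zero of the Airy function.

\begin{theorem}
\label{thm:oracle}
Suppose Assumptions~\ref{ass:surv} and \ref{ass:aux} hold, $K$ is fixed, and $c\neq0$.
\begin{enumerate}[label=(\roman*)]
\item If $c$ is not an eigenvector of $\Sigma$, then, as $r\to\infty$,
\[
\mathcal R(r)=V_0-V_{\lb}-\{\aA+o(1)\}\Bigl(\frac{2\rho\nu}{d\,r}\Bigr)^{2/3}.
\]
Consequently $\mathcal R(\infty)=V_0-V_{\lb}$, and separate estimation attains this value.
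\item If $c$ is an eigenvector of $\Sigma$, then $\mathcal R(\infty)<V_0-V_{\lb}$.
\end{enumerate}
\end{theorem}

Part (ii) includes $K=1$, where adaptation is known to be useful. Part (i) shows that this case is misleading for a vector of nuisance coefficients. The direction of $m_\lambda$ turns with $\lambda$, so on an open cone of differences the oracle can find a penalty with no bias. Far from the origin, this cone contains long segments along which the auxiliary data carry no information about the target. The argument uses the full interval of penalties and does not cover a finite grid. The use of a ground-state eigenvalue for the second term follows \citet{levit1980} and \citet{bickel1981}.

\subsection{Selection by the distance between fitted functions}
\label{sec:distance}

We now let the sieve grow and keep $u=0$.

\begin{assumption}[Nonvanishing gain]
\label{ass:gain}
$K\to\infty$, and $V_0$, $\mathcal G$, $\norm c$, and $\norm{m_\infty}$ converge to positive limits.
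\end{assumption}

In limiting statements, these symbols denote their limits. Put
\[
s_n=\{2\tr(\Sigma^2)\}^{1/2}\asymp\sqrt K,\qquad
\mathcal T_n=(n\widehat D_n^2-\tr\Sigma)/s_n .
\]
A \emph{distance rule} is a penalty $\widehat\lambda=\ell_n(\mathcal T_n)$, where $\ell_n:\R\to[0,\infty]$ is any nonrandom Borel function. This class contains every function of $\widehat D_n$, and $\ell_n$ may depend on the true survival law. Write $\widehat e_n=\sqrt n(\widehat\psi_{\widehat\lambda}-\psi)$. For $0<\delta<1$, a rule \emph{retains a fraction $1-\delta$ of the gain} if
\begin{equation}
\lim_{L\to\infty}\limsup_{n\to\infty}\E_{h=0}\min(\widehat e_n^{\,2},L)\le V_\infty+\delta\mathcal G .
\label{eq:retain}
\end{equation}
Its maximal risk, on the scale $s_n/n$, is measured by
\[
\mathcal M_n(L)=\sup_{h\in\R^K}\E_h\min(\widehat e_n^{\,2}/s_n,L).
\]

The trade-off is governed by one function that does not depend on the design. Let $\xi\sim N(0,1)$. For $t>0$, put $w_t(x)=(1+k_te^{tx})^{-1}$, where $k_t>0$ is the unique constant with $\E\{1-w_t(\xi)\}^2=\delta$. Define
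\[
\Psi(\delta)=\sup_{t>0}\,t\,\E w_t(\xi+t)^2>0,
\]
and set $\Psi=0$ on $[1,\infty)$.

\begin{lemma}
\label{lem:psi}
Let $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item If Borel functions $v_n:\R\to[0,1]$ satisfy $\limsup\E\{1-v_n(\xi)\}^2\le\delta$, then $\liminf\E v_n(\xi+t)^2\ge\E w_t(\xi+t)^2$ for every $t>0$.
\item The supremum defining $\Psi(\delta)$ is attained at some $t_*$, and $w_*=w_{t_*}$ satisfies $\sup_{t\ge0}t\,\E w_*(\xi+t)^2=\Psi(\delta)$.
\item As $\delta\to0$, $\Psi(\delta)\sim\{2\log(1/\delta)\}^{1/2}$.
\end{enumerate}
\end{lemma}

Let $\kappa$ bound the condition number of $\Sigma$ for all $n$, and put
\[
A_-=\frac{(c^\top\Sigma^{-1}c)^2}{c^\top c},\qquad A_+=c^\top\Sigma^{-2}c .
\]
The Cauchy--Schwarz and Kantorovich inequalities give $1\le A_+/A_-\le(1+\kappa)^2/(4\kappa)$. The two constants are equal when $c$ is an eigenvector of $\Sigma$.

\begin{theorem}
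\label{thm:distance}
Suppose Assumptions~\ref{ass:surv}--\ref{ass:gain} hold and $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item Every distance rule satisfying \eqref{eq:retain} has
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal M_n(L)\ge\max\{A_-\Psi(\delta),\,A_+\Psi(\kappa\delta)\}.
\]
\item Let $\widehat\lambda=0$ if $n\widehat D_n^2>2\tr\Sigma$, and otherwise let $\widehat\lambda$ solve
\begin{equation}
V_{\widehat\lambda}-V_\infty=\{1-w_*(\mathcal T_n)\}^2\mathcal G .
\label{eq:rule}
\end{equation}
This rule satisfies \eqref{eq:retain}, and $\limsup_n\mathcal M_n(L)\le A_+\Psi(\delta)$ for every $L$.
\end{enumerate}
\end{theorem}

The optimal maximal risk is thus of order $\sqrt K/n$ for every $\delta$. The ratio of the two bounds is at most $9/8$ when $\kappa\le2$, and it tends to one as $\delta\to0$ in every design. In the eigenvector case the bounds coincide, and the optimal penalty \eqref{eq:rule} is proportional to $\exp(-t_*\mathcal T_n)$. The least favorable differences have $\norm h\asymp K^{1/4}$, the classical detection radius of a chi-squared test \citep{ingster2003}. The rule in part (ii) uses population matrices and serves to establish sharpness.

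The loss is not caused by rare events.

\begin{corollary}
\label{cor:cover}
Under the conditions of Theorem~\ref{thm:distance}, let $L_n\to\infty$ with $L_n=o(K^{1/4})$. Every distance rule satisfying \eqref{eq:retain} has
\[
\limsup_{n\to\infty}\ \inf_h\ \Pp_h\bigl(|\widehat\psi_{\widehat\lambda}-\psi|\le L_n/\sqrt n\bigr)\le\delta ,
\]
and some such rule attains equality.
\end{corollary}

An interval of root-$n$ length centered at such an estimator can therefore have uniform 95\% coverage only if the rule retains at most 5\% of the gain.

\subsection{Other selection rules}

The rule of \citet{wang2026} uses a fixed positive penalty whenever $\widehat D_n$ is small relative to a threshold of larger order than $\sqrt{K/n}$. By Theorem~\ref{thm:path}, it still uses that penalty at $h=L\sqrt K\,c/\norm c$ for every fixed $L$. Its worst-case error is therefore of larger order than $\sqrt{K/n}$, and Theorem~\ref{thm:distance} shows how much retuning can recover.

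Selection aimed at the covariate function also does worse than the best distance rule. Let $\mathcal L_n(\lambda)=n\norm{J\widehat\gamma_\lambda-\theta_{T0}}^2$, which is $n$ times the squared $L_2$ error of the fitted survival function of $X$.

\begin{proposition}
\label{prop:pred}
Suppose Assumptions~\ref{ass:surv}--\ref{ass:gain} hold and $h=\sqrt K\,c/\norm c$. There is $\eta>0$ with the following property. If $\widehat\lambda$ is any function of the data such that $\mathcal L_n(\widehat\lambda)/\inf_\lambda\mathcal L_n(\lambda)\to_p1$, then $\Pp(|\widehat\psi_{\widehat\lambda}-\psi|\ge\eta\sqrt{K/n})\to1$.
\end{proposition}

This is a form of the familiar conflict between estimating a function and estimating one of its functionals \citep{efron1972,bickel2003}. The dependence on $K$ disappears if the penalty is chosen from the target itself.

\begin{proposition}
\label{prop:target}
Suppose Assumptions~\ref{ass:surv}--\ref{ass:gain} hold. For $z>0$, let
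\[
\widehat\lambda=\max\{\lambda\in[0,\infty]:\sqrt n\,|\widehat\psi_\lambda-\widehat\psi_0|\le z\}.
\]
Then $\widehat e_n=O_p(1)$ uniformly over $h\in\R^K$, and \eqref{eq:retain} holds with $\delta=\E(|\xi|-z/\sqrt{\mathcal G})_+^2$.
\end{proposition}

The resulting estimator is of the limited-translation type of \citet{efron1972} and \citet{bickel1984}. The point here is that it lies on the penalty path. The loss in Theorem~\ref{thm:distance} is thus due to the selection statistic, and not to the quadratic penalty.

\section{Randomized-trial examples}
\label{sec:examples}

Let $Z\sim\operatorname{Bernoulli}(1/2)$, $a=1$, $\beta_0\ne0$, $\lambda_0=1$, and $C=\tau$. Let $Z,X_1,X_2$ be independent, with $X_1$ uniform on $\{-1,1\}$, and let Assumption~\ref{ass:aux} hold.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}[label=(\roman*)]
\item Let $X_2$ be uniform on $\{-1,1\}$, $b_2(X)=(X_1,X_2)^\top$, and $\theta_{T0}=(\theta_1,\theta_2)^\top$ with $0<\theta_1<\theta_2$. Theorem~\ref{thm:oracle}(i) applies for all $\tau>0$ outside a discrete set.
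\item Let $X_2$ be uniform on $(0,1)$. Let the basis consist of $X_1$ and $\sqrt2\cos(\pi jX_2)$, $1\le j<K$, and let the survival covariate effect be $\theta X_1$ with $\theta\ne0$. If $K\to\infty$ and $K^3/n\to0$, Theorem~\ref{thm:distance} applies with $A_-=A_+$.
\end{enumerate}
\end{proposition}

Two binary prognostic factors are therefore enough to make separate estimation minimax for regret. In the second trial, the added basis functions change neither $V_0$ nor $\mathcal G$. They nevertheless raise the best maximal risk of a distance rule to order $\sqrt K/n$.

\appendix
\section{Proofs of the main results}

We write $\lesssim$ for an inequality up to a constant not depending on $n$ or $K$. Matrix norms are operator norms, except for the Frobenius norm $\norm\cdot_F$.

\subsection*{Proof of Theorem~\ref{thm:path}}
\begin{proof}
Put $\epsilon_n=K/\sqrt n$, so that $\epsilon_n\sqrt K\to0$.

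\emph{Score and Hessian.}
Let $S_n^{(j)}$ be the empirical version of $s^{(j)}$. Since $\norm W^2\lesssim K$, we have $\E\norm{S_n^{(j)}(t)-s^{(j)}(t)}_F^2\lesssim K^j/n$ for $j=0,1,2$. With $0/0=0$ and $j=1,2$,
\[
\frac{S_n^{(j)}}{S_n^{(0)}}-\frac{s^{(j)}}{s^{(0)}}
=\frac1{s^{(0)}}\Bigl\{S_n^{(j)}-s^{(j)}-\frac{S_n^{(j)}}{S_n^{(0)}}(S_n^{(0)}-s^{(0)})\Bigr\}.
\]
Here $s^{(0)}$ is bounded below and $\norm{S_n^{(j)}/S_n^{(0)}}_F\lesssim K^{j/2}$. Let $\bar W_n$ and $\mathbb V_n$ be the weighted mean and covariance of $W$ in the risk set, and let $\mathbb V$ be the population covariance. It follows that, uniformly in $t$,
\[
\E\norm{\bar W_n-\bar W}^2\lesssim K/n,\qquad \E\norm{\mathbb V_n-\mathbb V}_F^2\lesssim\epsilon_n^2 .
\]
These processes are predictable, and $\bar N=\Pn N$ has intensity at most $e^B\lambda_0$. The martingale isometry gives
\[
-\sqrt n\,\nabla L_{T,n}(\gamma_0)=\sqrt n\,\Pn s_S+O_p(\sqrt{K/n}).
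\]
The Hessian at $\gamma_0$ is $\int\mathbb V_n\,d\bar N$, and $\E\int\norm{\mathbb V_n-\mathbb V}_F\,d\bar N\lesssim\epsilon_n$. The matrix $\int\mathbb V\,d\bar N$ is an average of independent terms with mean $\mathcal I_T$ and Frobenius norm $O(K)$. Hence $\nabla^2L_{T,n}(\gamma_0)=\mathcal I_T+O_p(\epsilon_n)$.

Moving from $\gamma_0$ to $\gamma$ multiplies each normalized risk-set weight by a factor in $[e^{-2x},e^{2x}]$, where $x=\max_i|W_i^\top(\gamma-\gamma_0)|$. A variance is a minimal weighted second moment, so, as in \citet{huang2013},
\begin{equation}
e^{-2x}\nabla^2L_{T,n}(\gamma_0)\preceq\nabla^2L_{T,n}(\gamma)\preceq e^{2x}\nabla^2L_{T,n}(\gamma_0).
\label{eq:hess}
\end{equation}
The Hessian is therefore $\mathcal I_T+O_p(\epsilon_n)$ uniformly on any ball of radius $O(\sqrt{K/n})$ about $\gamma_0$. The gradient at $\gamma_0$ is $O_p(\sqrt{K/n})$. By convexity, a unique minimizer exists with probability tending to one and lies within $O_p(\sqrt{K/n})$ of $\gamma_0$. Its score equation yields
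\begin{equation}
\sqrt n(\widehat\gamma_0-\gamma_0)=\sqrt n\,\Pn\Gamma s_S+O_p(\epsilon_n\sqrt K).
\label{eq:lin}
\end{equation}

\emph{The path.}
Let $E_n$ be the empirical version of $E$. A second-moment bound for $\Pn WW^\top$ gives $\norm{E_n-E}_F+\norm{G_n-I}_F=O_p(\epsilon_n)$. Given the covariates and survival data, $\sqrt n(\widehat\theta_Y^{\rm sep}-\theta_{Y0})$ is exactly $N(0,E_n^{-1})$. Thus $\norm{U_n-h}=O_p(\sqrt K)$.

Minimizing the criterion over $(\alpha,\theta_Y)$ leaves, up to a constant,
\begin{equation}
L_{T,n}(\gamma)+\tfrac12(J\gamma-\widehat\theta_Y^{\rm sep})^\top \mathcal K_{\lambda,n}(J\gamma-\widehat\theta_Y^{\rm sep}),
\qquad \mathcal K_{\lambda,n}=(E_n^{-1}+\lambda^{-1}G_n^{-1})^{-1}.
\label{eq:profile}
\end{equation}
Put $\mathcal K_\lambda=(E^{-1}+\lambda^{-1}I)^{-1}\preceq E$. The matrix $\mathcal K_{\lambda,n}$ lies between $\{1\pm O_p(\epsilon_n)\}\mathcal K_\lambda$, uniformly in $\lambda$. The gradient of \eqref{eq:profile} at $\gamma_0$ is uniformly $O_p(\sqrt{K/n})$, so the same convexity argument localizes every $\widehat\gamma_\lambda$. Subtracting the score equations at $\lambda$ and at zero gives
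\[
\{\mathcal I_T+J^\top\mathcal K_\lambda J+O_p(\epsilon_n)\}\sqrt n(\widehat\gamma_\lambda-\widehat\gamma_0)=J^\top\mathcal K_{\lambda,n}U_n .
\]
By the Woodbury identity, $(\mathcal I_T+J^\top\mathcal K_\lambda J)^{-1}J^\top\mathcal K_\lambda=\Gamma J^\top\Omega_\lambda$. Therefore, uniformly in $\lambda$,
\begin{equation}
\sqrt n(\widehat\gamma_\lambda-\widehat\gamma_0)=\Gamma J^\top\Omega_\lambda U_n+O_p(\epsilon_n\sqrt K).
\label{eq:pathn}
\end{equation}

\emph{Coupling.}
We use the following theorem of \citet{zhai2018}. For $n$ independent, identically distributed, centered vectors in $\R^q$ of norm at most $b$, the quadratic Wasserstein distance between their normalized sum and the Gaussian law with the same covariance is at most $5\sqrt q\,b(1+\log n)/\sqrt n$. Since $\norm{\Gamma s_S}\lesssim\sqrt K$, this bound tends to zero. By \eqref{eq:lin}, we can construct $\zeta$ from the covariates, the survival data, and independent randomization so that $\sqrt n(\widehat\gamma_0-\gamma_0)=\zeta+o_p(1)$.

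Given these data and $\zeta$, the vector $G_n^{1/2}U_n$ is Gaussian. Its mean is $h-J\zeta+o_p(1)$, and its covariance is within $O_p(\epsilon_n)$ of $E^{-1}$ in Frobenius norm. Its Kullback--Leibler divergence from $N(h-J\zeta,E^{-1})$ is therefore $o_p(1)$. Pinsker's inequality and a conditional maximal coupling give a vector $U$ with the latter conditional law such that $\Pp(U=G_n^{1/2}U_n)\to1$. On this event, $n\widehat D_n^2=\norm U^2$ and $\norm{U_n-U}=O_p(\epsilon_n\sqrt K)$. Substitution in \eqref{eq:pathn} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
Write $\Pi(h)=\AMSE(h)-V_{\lb}\ge0$. For part (i), define
\[
l=\Bigl(\frac{4\rho^2dr}{\nu}\Bigr)^{1/3},\qquad
\omega=\frac{4\rho^2}{l^2}=\frac{\nu l}{dr}=\Bigl(\frac{2\rho\nu}{dr}\Bigr)^{2/3}.
\]
Order symbols in this proof refer to $r\to\infty$.

\emph{Lower bound.}
Fix a smooth $g$ with compact support in $(0,z_0)$ and $\int g^2=1$. Let $v$ be the unit vector along the component of $\dot m$ orthogonal to $m$, so that $m^\top v=0$ and $\dot m^\top v=d$. For $0\le y\le lz_0$, consider the submodel
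\[
u(y)=-y\,\Gamma\bar a/\rho,\qquad
h(y)=(r-lz_0\norm c/\rho)\,v+yc/\rho .
\]
For large $r$, $\norm{h(y)}\le r$. We have $m^\top h(y)=y$. Uniformly over $y$ and $|\lambda-\lb|\le r^{-1/2}$, the derivative of $m_\lambda^\top h(y)$ in $\lambda$ is $dr\{1+o(1)\}$. The bias therefore vanishes at some $\lambda=\lb-\{1+o(1)\}y/(dr)$, and
\begin{equation}
\Pi\{h(y)\}\le\{1+o(1)\}\,\omega y/l .
\label{eq:pot}
\end{equation}

The sum $Ju(y)+h(y)$ does not depend on $y$, so neither does the auxiliary model. The survival likelihood is smooth in $y$ with bounded score. As $n\to\infty$, the Fisher information of the sample for $y$ tends uniformly to $\bar a^\top\Gamma\bar a/\rho^2=V_0/\rho^2$. The derivative of $\sqrt n\,\psi$ in $y$ is $-V_0/\rho$.

Give $y$ the prior density $l^{-1}g(y/l)^2$, whose Fisher information is $4l^{-2}\int g'^2$. For large $L$, the truncated loss of any estimator is at least the untruncated loss of its projection onto the range of $\psi$ in the submodel. The van Trees inequality \citep{gill1995} bounds the latter Bayes risk below by the squared derivative of the target divided by the sum of the mean sample information and the prior information. In the limit $n\to\infty$, this bound is
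\[
\frac{(V_0/\rho)^2}{V_0/\rho^2+4l^{-2}\int g'^2}\ge V_0-\omega\int g'^2 .
\]
Together with \eqref{eq:pot}, it gives
\[
\mathcal R(r)\ge V_0-V_{\lb}-\{1+o(1)\}\,\omega\int_0^\infty\{g'(z)^2+zg(z)^2\}\,dz .
\]
The infimum of the integral over $g$ and $z_0$ is the first Dirichlet eigenvalue of $-d^2/dz^2+z$ on $(0,\infty)$. This eigenvalue is $\aA$, with eigenfunction $\Ai(z-\aA)$.

\emph{A risk identity.}
Consider $\widetilde\psi_n=\widehat\psi_0+n^{-1/2}\varphi(U_n)$, where $\varphi$ is bounded, continuous almost everywhere, and uniformly Lipschitz along lines parallel to $c$. For bounded $(u,h)$, the laws $\Pp_{n,u,h}$ satisfy our assumptions for large $n$ with a larger $B$, and their information matrices converge to those of the reference law. Applying Theorem~\ref{thm:path} along convergent sequences $(u_n,h_n)$ shows that the limiting risk is $\E\{e_0+\varphi(U)\}^2$, uniformly on bounded sets.

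Since $\E(e_0\mid U)=-c^\top\Sigma^{-1}(U-h)$, Gaussian integration by parts in the direction $c$ shows that the limiting regret at $h$ is
\begin{equation}
V_0-V_{\lb}-\bigl[\Pi(h)+\E\{2\partial_c\varphi(U)-\varphi(U)^2\}\bigr],
\label{eq:stein}
\end{equation}
where $\partial_c$ is the derivative along $c$.

\emph{Upper bound.}
Fix $0<\epsilon<1$. For $z>-\epsilon$, let $\chi(z)=-(\Ai'/\Ai)(z-\aA+\epsilon)$. The Airy equation gives $\chi'-\chi^2=\aA-\epsilon-z$. Also $\chi'(z)\to0$ as $z\to\infty$, because $-(\Ai'/\Ai)(x)=\sqrt x+O(1/x)$. Choose $z_1>0$ with $|\chi'(z_1)|\le\epsilon$, and extend $\chi$ from $[-\epsilon/2,z_1]$ to a continuous function that is constant on each side. Then $P=\chi'-\chi^2$ is bounded in absolute value by some $B_\epsilon$, and
\begin{equation}
P(z)\ge\aA-2\epsilon-z\qquad\text{for almost every }z\ge-\epsilon/2 .
\label{eq:P}
\end{equation}

Put $\widetilde m=\dot m-(c^\top\dot m/\rho)m$. This vector is nonzero and orthogonal to $c$. Define
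\[
\varsigma=\operatorname{sign}(\widetilde m^\top U),\qquad
\widetilde Y=\varsigma\,m^\top U/l,\qquad
\varphi(U)=2\rho l^{-1}\varsigma\,\chi(\widetilde Y).
\]
The sign is constant along lines parallel to $c$, so $2\partial_c\varphi-\varphi^2=\omega P(\widetilde Y)$ almost everywhere. By \eqref{eq:stein}, it suffices to prove that, uniformly over $\norm h\le r$,
\begin{equation}
\Pi(h)/\omega+\E P(\widetilde Y)\ge\aA-2\epsilon-o(1).
\label{eq:goal}
\end{equation}

This is immediate if $\Pi(h)\ge(B_\epsilon+\aA)\omega$. Otherwise, let $\lambda$ attain $\AMSE(h)$. Convexity of $V_\lambda$ gives $\lb-\lambda\le\Pi(h)/\nu=O(r^{-2/3})$, and $|m_\lambda^\top h|\le\Pi(h)^{1/2}=O(r^{-1/3})$. A Taylor expansion of $y=m^\top h$ now gives
\begin{equation}
y=(\lb-\lambda)\,\dot m^\top h+O(r^{-1/3}).
\label{eq:y}
\end{equation}
In particular $y=O(r^{1/3})$. Since $\dot m$ is $dv$ plus a multiple of $m$, it follows that $|\dot m^\top h|\le dr+O(r^{1/3})$. Using \eqref{eq:y} again,
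\[
\E|\widetilde Y|\le|y|/l+o(1)\le\Pi(h)/\omega+o(1).
\]

If $|y|\le\epsilon l/4$, then $\Pp(\widetilde Y<-\epsilon/2)=o(1)$, because $m^\top U$ has fixed variance. If $|y|>\epsilon l/4$, then \eqref{eq:y} shows that $\dot m^\top h$ has the sign of $y$ and magnitude at least a constant multiple of $r$. The same is true of $\widetilde m^\top h=\dot m^\top h+O(r^{1/3})$, so again $\Pp(\widetilde Y<-\epsilon/2)=o(1)$. In both cases \eqref{eq:P} gives $\E P(\widetilde Y)\ge\aA-2\epsilon-\E|\widetilde Y|-o(1)$, which proves \eqref{eq:goal}. Letting $\epsilon\to0$ gives the expansion. Finally, $\mathcal R(r)\le\mathcal R(\infty)\le V_0-V_{\lb}$.

\emph{Part (ii).}
Now $m_\lambda=x_\lambda m$ with $x_\lambda\ge\lambda/\lb$ for $\lambda\le\lb$. With $y=m^\top h$, this implies $\Pi(h)\ge\min(\nu\lb/2,y^2/4)$. Take $\varphi(U)=\eta\tanh(m^\top U)$. The convergence leading to \eqref{eq:stein} is uniform over all $h$, because $\varphi$ is Lipschitz and, when the separate fits exist, $(\widehat\psi_0,U_n-h)$ does not involve $h$. The bracket in \eqref{eq:stein} is at least
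\[
\min(\nu\lb/2,y^2/4)+2\eta\rho\,\E\cosh^{-2}(m^\top U)-\eta^2 .
\]
The expectation is bounded away from zero on $|y|\le1$, and the first term is bounded away from zero on $|y|>1$. For small $\eta>0$, the bracket therefore has a positive infimum.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:psi}}
\begin{proof}
Part (i) is a two-point constrained risk bound in the spirit of \citet{brown1996}. For each $x$, the value $w_t(x)$ minimizes $k_te^{tx}w^2+(1-w)^2$ over $w$. Integrating against the normal density shows that $w_t$ minimizes
\[
k_te^{t^2/2}\,\E w(\xi+t)^2+\E\{1-w(\xi)\}^2
\]
over functions $w$. This proves (i).

Put $F(t,t')=t'\,\E w_t(\xi+t')^2$. Since $k_t$ is continuous in $t$, both $F$ and its second partial derivative $\partial F/\partial t'$ are continuous. Let $q_\delta=\Phi^{-1}(1-\delta)$. Applying (i) to the indicator of $(-\infty,q_\delta]$ gives
\begin{equation}
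F(t,t)\le t\,\Phi(q_\delta-t).
\label{eq:test}
\end{equation}
The right side vanishes as $t\to0$ and as $t\to\infty$, so a maximizer $t_*$ exists. By maximality and (i),
\[
F(t,t)\le F(t_*,t_*)\le F(t,t_*)\qquad(t>0).
\]
Apply the mean value theorem to $F(t,t)-F(t,t_*)\le0$ and let $t\to t_*$ from each side. This shows that $t_*$ is a stationary point of $F(t_*,\cdot)$. The function $w_*^2$ is log-concave, and so is its convolution with the normal density. Hence $F(t_*,\cdot)$ is log-concave and is maximized at $t_*$, proving (ii).

For small $\delta$, \eqref{eq:test} gives $\Psi(\delta)\le q_\delta+1$. For fixed $0<\eta<1$, Markov's inequality gives $\Pp\{w_t(\xi)\le1-\eta\}\le\delta/\eta^2$. Since $w_t$ is decreasing, it exceeds $1-\eta$ on $(-\infty,q_{\delta/\eta^2})$. Taking $t=(1-\eta)q_\delta$ yields $\Psi(\delta)\ge\{1-o(1)\}(1-\eta)^3q_\delta$. Part (iii) follows from $q_\delta^2\sim2\log(1/\delta)$.
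\end{proof}

\subsection*{Proof of Theorem~\ref{thm:distance}}
\begin{proof}
We first establish three facts that hold for every distance rule.

\emph{The noise is bounded along the path.}
Since $\partial_\lambda m_\lambda=(I+\lambda\Sigma)^{-2}c$,
\[
\sup_\lambda|e_\lambda-m_\lambda^\top h|\le|\bar a^\top\zeta|+\int_0^\infty|c^\top(I+\lambda\Sigma)^{-2}(U-h)|\,d\lambda .
\]
By Minkowski's inequality, the right side has a bounded fourth moment. Theorem~\ref{thm:path} then gives, for any selected penalty and $\norm h=O(\sqrt K)$,
\begin{equation}
\widehat e_n=m_{\widehat\lambda}^\top h+O_p(1).
\label{eq:bias}
\end{equation}

\emph{The distance has a normal limit in total variation.}
Let $\mathcal T=(\norm U^2-\tr\Sigma)/s_n$ and suppose $\norm h^2/s_n\to t<\infty$. The term $2h^\top(U-h)/s_n$ tends to zero, so Lyapunov's theorem gives $\mathcal T\rightsquigarrow N(t,1)$. For $K\ge4$, the characteristic function of $\mathcal T$ at $x$ is bounded in modulus by
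\[
\prod_k(1+4x^2\mu_k^2/s_n^2)^{-1/4}\le\{1+2x^2/(\kappa^2K)\}^{-K/4}\le\{1+x^2/(2\kappa^2)\}^{-1}.
\]
Fourier inversion and dominated convergence give convergence of densities. By Scheff\'e's lemma and Theorem~\ref{thm:path},
\begin{equation}
\mathcal T\text{ and }\mathcal T_n\text{ converge to }N(t,1)\text{ in total variation.}
\label{eq:tv}
\end{equation}

\emph{Risk under equality.}
Let $h=0$, and write $U_k=\sqrt{\mu_k}\,\xi_k$ in the eigenbasis. Put $p_k=c_k^2/(\mu_k\mathcal G)$, so that $\sum_kp_k=1$. The variable $e_\infty$ is independent of $U$, and $\mathcal T$ is invariant under sign changes of the $\xi_k$. Hence
\[
\E e_{\ell_n(\mathcal T)}^2=V_\infty+\mathcal G\sum_kp_k\,\E\bigl[\xi_k^2\{1+\ell_n(\mathcal T)\mu_k\}^{-2}\bigr].
\]
Weighting by $\xi_k^2$ changes its law from $\chi_1^2$ to $\chi_3^2$. This replaces $\mathcal T$ by $\mathcal T+\mu_k\chi_2^2/s_n$, with independent summands. By \eqref{eq:tv}, the latter law tends to $N(0,1)$ in total variation, uniformly in $k$. Thus $\E e_{\ell_n(\mathcal T)}^2=\E V_{\ell_n(\xi)}+o(1)$. By the fourth-moment bound and Theorem~\ref{thm:path}, condition \eqref{eq:retain} is equivalent to
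\begin{equation}
\limsup_n\sum_kp_k\,\E\{1+\ell_n(\xi)\mu_k\}^{-2}\le\delta .
\label{eq:constraint}
\end{equation}

\emph{Part (i).}
Define
\[
v_n(x)=1-\sum_kp_k\{1+\ell_n(x)\mu_k\}^{-1}=m_{\ell_n(x)}^\top c/\mathcal G .
\]
Jensen's inequality and \eqref{eq:constraint} give $\limsup\E\{1-v_n(\xi)\}^2\le\delta$. At $h=\sqrt{ts_n}\,c/\norm c$, equation \eqref{eq:bias} becomes
\[
\widehat e_n/\sqrt{s_n}=\sqrt{tA_-}\,v_n(\mathcal T_n)+o_p(1).
\]
For $L>tA_-$, \eqref{eq:tv} and Lemma~\ref{lem:psi}(i) show that $\liminf\mathcal M_n(L)\ge A_-t\,\E w_t(\xi+t)^2$. Taking $t=t_*$ gives the first bound.

For the second, suppose $\kappa\delta<1$. Define $v_n'$ in the same way with weights $p_k'=c_k^2/(\mu_k^2A_+)$, so that $v_n'(x)=m_{\ell_n(x)}^\top m_\infty/A_+$. These weights sum to one and satisfy $p_k'\le\kappa p_k$. Hence $\limsup\E\{1-v_n'(\xi)\}^2\le\kappa\delta$. The same argument at $h=\sqrt{ts_n}\,m_\infty/\norm{m_\infty}$ gives $A_+\Psi(\kappa\delta)$.

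\emph{Part (ii).}
The cutoff corresponds to $\mathcal T_n>\tr\Sigma/s_n$, and this threshold diverges. Equations \eqref{eq:V} and \eqref{eq:rule} therefore give \eqref{eq:constraint}.

The vector $m_\lambda$ minimizes $(x-m_\infty)^\top\Sigma(x-m_\infty)+\norm x^2/\lambda$ over $x\in\R^K$. Under \eqref{eq:rule}, the first term takes the same value at $m_{\widehat\lambda}$ and at $w_*(\mathcal T_n)m_\infty$. Hence
\begin{equation}
\norm{m_{\widehat\lambda}}^2\le A_+w_*(\mathcal T_n)^2,
\label{eq:ridge}
\end{equation}
and this also holds when $\widehat\lambda=0$.

Take any sequence $h_n$ and put $t_n=\norm{h_n}^2/s_n$. After passing to a subsequence, one of three cases holds.
\begin{enumerate}[label=(\alph*)]
\item If $t_n\to t<\infty$, then \eqref{eq:bias}, \eqref{eq:tv}, and \eqref{eq:ridge} bound the limiting truncated risk by $A_+t\,\E w_*(\xi+t)^2$. By Lemma~\ref{lem:psi}(ii), this is at most $A_+\Psi(\delta)$.
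\item If $t_n\to\infty$ and $\norm{h_n}=O(\sqrt K)$, then $\mathcal T_n=t_n+O_p(1)$. Thus $t_nw_*(\mathcal T_n)^2\to_p0$, and the truncated risk tends to zero.
\item If $\norm{h_n}/\sqrt K\to\infty$, then $\norm{U_n-h_n}=O_p(\sqrt K)$ implies $n\widehat D_n^2/K\to_p\infty$. The rule selects zero with probability tending to one, and the truncated risk again tends to zero.\qedhere
\end{enumerate}
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:cover}}
\begin{proof}
Take $h=r_nc/\norm c$, where $L_n=o(r_n)$ and $r_n=o(K^{1/4})$. Then \eqref{eq:tv} holds with $t=0$, and $\widehat e_n=r_n\sqrt{A_-}\,v_n(\mathcal T_n)+O_p(1)$. For every $0<\eta<1$, Markov's inequality gives
\[
\Pp_h(|\widehat e_n|\le L_n)\le\Pp\{v_n(\xi)\le\eta\}+o(1)\le\delta/(1-\eta)^2+o(1).
\]
Letting $\eta\to0$ proves the bound.

For equality, choose $\widehat\lambda=\infty$ if $\mathcal T_n\le q_\delta$ and $\widehat\lambda=0$ otherwise. This rule satisfies \eqref{eq:constraint}. In each of cases (a)--(c), it selects zero with limiting probability at least $\delta$. The scaled error of separate estimation is $O_p(1)$, so the limiting coverage is at least $\delta$.
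\end{proof}

\subsection*{Proof of Proposition~\ref{prop:pred}}
\begin{proof}
Put $\Gamma_T=J\Gamma J^\top$. By Theorem~\ref{thm:path}, uniformly in $\lambda$,
\[
\mathcal L_n(\lambda)-\mathcal L_n(0)=2(J\zeta)^\top\Gamma_T\Omega_\lambda U+\norm{\Gamma_T\Omega_\lambda U}^2+o_p(K).
\]
With probability tending to one, $\mathcal L_n(0)+\norm\zeta^2+\norm U^2\lesssim K$. Since $\norm{\Omega_\lambda}\le\lambda$, the two explicit terms are then $O(\lambda K)$ and $O(\lambda^2K)$, uniformly in $\lambda$.

For fixed $0<\lambda\le1$, the first term has variance $O(K)$ and mean $-2\tr(\Gamma_T\Omega_\lambda\Gamma_T)$, which is at most a negative constant times $\lambda K$. A small fixed penalty therefore lowers $\mathcal L_n$ by at least $2\eta_1K$ with probability tending to one, for some $\eta_1>0$. By hypothesis, $\widehat\lambda$ lowers it by at least $\eta_1K$ with probability tending to one. The uniform bounds force $\Pp(\widehat\lambda\ge\lambda_1)\to1$ for some constant $\lambda_1>0$.

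Since $c^\top\Omega_\lambda c$ increases in $\lambda$, equation \eqref{eq:bias} gives $\widehat e_n\ge\sqrt K\,c^\top\Omega_{\lambda_1}c/\norm c-O_p(1)$. The coefficient of $\sqrt K$ is bounded away from zero.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:target}}
\begin{proof}
When the separate fits exist uniquely, $L_{T,n}$ is coercive and, by \eqref{eq:hess}, strictly convex. The matrix $\mathcal K_{\lambda,n}$ in \eqref{eq:profile} is continuous on $[0,\infty]$, and hence so is $\widehat\psi_\lambda$. The maximum defining $\widehat\lambda$ therefore exists. By construction, $|\widehat e_n|\le\sqrt n|\widehat\psi_0-\psi|+z$, and the right side does not involve $h$.

If $\widehat\lambda<\infty$, the path leaves the band for the last time on the side of $\widehat\psi_\infty$. Thus $\sqrt n(\widehat\psi_{\widehat\lambda}-\widehat\psi_0)$ is the projection of $\sqrt n(\widehat\psi_\infty-\widehat\psi_0)$ onto $[-z,z]$. At $h=0$, Theorem~\ref{thm:path} gives
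\[
\widehat e_n=e_\infty-\operatorname{sign}(m_\infty^\top U)\,(|m_\infty^\top U|-z)_++o_p(1).
\]
Here $m_\infty^\top U\sim N(0,\mathcal G)$ is independent of $e_\infty$, which gives the stated value of $\delta$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
Let $D$ be the $(\theta_T,\theta_T)$ block of $\mathcal I_T$ and $C_T\in\R^K$ its $(\theta_T,\beta)$ block. Randomization gives $E^{-1}=\sigma_Y^2I$, and block inversion gives
\[
c=-V_0D^{-1}C_T,\qquad \Sigma=D^{-1}+cc^\top/V_0+\sigma_Y^2I .
\]
Thus $c$ is an eigenvector of $\Sigma$ if and only if $C_T$ is an eigenvector of $D$. Write $f=b_K(X)^\top\theta_{T0}$. Then $\mathcal I_T=\int_0^\tau\Cov_t(W)s^{(0)}(t)\,dt$, where $\Cov_t$ refers to the covariate law reweighted by $e^{\beta_0Z+f}\exp(-te^{\beta_0Z+f})$.

In part (i), this law has full support, so Assumption~\ref{ass:surv} holds. At $t=0$ the three covariates remain independent, and
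\[
\frac{d}{dt}\Cov_t(Z,X_j)\Big|_{t=0}=-\Cov_0(Z,e^{\beta_0Z})\Cov_0(X_j,e^f)\ne0,\qquad j=1,2 .
\]
As $\tau\to0$, $C_T/\tau^2$ therefore tends to a vector with two nonzero entries. The matrix $D/\tau$ tends to $s^{(0)}(0)\operatorname{diag}(\cosh^{-2}\theta_1,\cosh^{-2}\theta_2)$, whose diagonal entries differ. Hence $\det(C_T,DC_T)\ne0$ for small $\tau$. This determinant is real analytic in $\tau>0$, so its zeros are isolated.

In part (ii), $X_2$ is independent of $(Z,X_1,T)$. Thus $\mathcal I_T$ is block diagonal, with a fixed positive-definite block for $(Z,X_1)$ and the block $\Pp(\Delta=1)I_{K-1}$. Assumption~\ref{ass:surv} follows. Only the first coordinate of $c$ can be nonzero, and the four quantities in Assumption~\ref{ass:gain} do not depend on $K$. Under the reweighted law, the log odds ratio of $(Z,X_1)$ is $-t(e^{\beta_0}-1)(e^\theta-e^{-\theta})$. It has the same strict sign for all $t>0$, so $C_T\ne0$. Therefore $\mathcal G>0$ and $c$ is an eigenvector of $\Sigma$.
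\end{proof}

\end{document}
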